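# With Many Local Steps, Calibrated FedAdam Can Climb a Convex Loss Whose Clients Share a Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated adaptive gradient methods rescale each coordinate of the averaged client update. Tong, Liang and Bi (2020) calibrate this rescaling to bring FedAdam closer to server momentum. Their analysis requires $\tau=K\gamma L<1/8$, where clients take $K$ steps of size $\gamma$ on $L$-smooth losses. Server momentum needs no bound on $\tau$ when the clients are convex and share a minimizer. We show that FedAdam with the $\epsilon$-, $p$- or softplus calibration does not inherit this property.

We consider full participation, exact gradients and $\gamma\le1/L$. Fix any $\kappa>1$, and let $\tau$ exceed a constant depending on $\kappa$ and the calibration. For every server learning rate, all momentum parameters and every horizon $T$, we construct two smooth convex clients with a common minimizer on which the loss and the squared gradient norm **grow** at least like $t^{1-O(1/\sqrt\tau)}$ for $t\le T$. All adaptive stepsizes stay within a factor $\kappa$ of one another. For small server learning rates we prove an upper bound $t^{1-\Omega(1/\sqrt\tau)}$, so in that regime the worst-case exponent is $1-\Theta(1/\sqrt\tau)$.

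## 1 Introduction

In federated learning, $N$ clients and a server solve
$$\min_{x\in\mathbb R^d}f(x)=\sum_{i=1}^Np_if_i(x),\tag{1}$$
where the weights $p_i\ge0$ sum to one. To save communication, each client takes $K$ gradient steps before reporting its displacement. FedAvg (McMahan et al., 2017) applies the average displacement, FedMomentum (Hsu et al., 2019) passes it through a momentum filter, and FedAdam (Reddi et al., 2021) also rescales each coordinate.

Tong, Liang and Bi (2020) control this rescaling with a calibration function, which confines the adaptive stepsizes to an interval $[\mu_{lower},\mu_{upper}]$. FedMomentum is the limit in which the interval shrinks to a point. Their Theorem 2 assumes $K\gamma L<1/8$, and Reddi et al. (2021) and Wang et al. (2022) impose similar conditions. Under these conditions, a whole round of local training amounts to a fraction of one standard gradient step.

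The usual reason for the restriction is that local steps bias the fixed point. There is no such bias if the clients share a minimizer. For convex clients, FedAvg then converges with any number of local steps (Zhang and Li, 2019; Qin et al.,2022), and so does FedMomentum. We ask whether a sufficiently tight calibration gives FedAdam the same freedom.

Earlier negative results concern other mechanisms. Reddi et al. (2018) make Adam fail using rare large gradients, and Wang, Dadras and Yurtsever (2026) give a convex federated example driven by rare large noise. Closest to our work, Charles and Rush (2022) show that the averaged displacement need not be a gradient field, and they exhibit cycles for nonconvex clients. For plain averaging on convex clients with a shared minimizer, the lower bound of Patel et al. (2026) decays with the number of rounds. We know of no earlier example in which a noiseless federated method with an arbitrarily small server learning rate climbs such a loss by an arbitrarily large factor.

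Our results, all for full participation, exact gradients and $\gamma\le1/L$, are as follows.

1. When $\tau=K\gamma L$ exceeds a calibration-dependent constant, FedAdam can climb at rate $t^{1-O(1/\sqrt\tau)}$ up to any prescribed horizon. Two convex clients with a common minimizer suffice. Hence a dimension-free convergence guarantee on this class cannot relax the condition $\tau<1/8$ by more than a calibration-dependent constant factor.
2. For small server learning rates, a matching upper bound gives the worst-case exponent $1-\Theta(1/\sqrt\tau)$.
3. For small server learning rates, the climb needs local steps, adaptivity and dissimilar clients together. The loss stays bounded if $K=1$, if the calibration is constant, or if the clients are identical and the stepsizes have bounded span.

**Notations.** Scalar functions act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean or $L^2$ norm. We write $\operatorname{avg}_k$ for the average over $0\le k<K$. Positive constants $c,C$ may change from line to line.

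## 2 Methods

### 2.1 FedAdam Revisited.

In round $t$, client $i$ starts from $z_0=x_t$, runs $z_{k+1}=z_k-\gamma\nabla f_i(z_k)$ for $K$ steps, and reports $\Delta^{(i)}_t=x_t-z_K$. Starting from $m_{-1}=v_{-1}=0$, the server computes
$$\Delta_t=\sum_ip_i\Delta_t^{(i)},\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)\Delta_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\Delta_t^2,$$
$$x_{t+1}=x_t-\eta\,\frac{m_t}{\operatorname{calibrate}(v_t)}.$$
Here $\eta>0$ and $\beta_1,\beta_2\in[0,1)$. This is the full-participation form of FedAdam in Algorithm 1 of Tong et al. (2020).

### 2.2 Calibration Schemes.

Put $\mu_{upper}=1/\operatorname{calibrate}(0)$, $h=\eta\mu_{upper}$ and $\sigma(u)=\mu_{upper}\operatorname{calibrate}(u^2)$. The update becomes
$$x_{t+1}=x_t-hw_t,\qquad w_t=m_t/\sigma(\sqrt{v_t}).$$
FedMomentum is the case $\sigma\equiv1$. The three calibrations of Tong et al. are listed below, with the index $q$ used in Assumption 2.

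| | $\epsilon$-FedAdam | $p$-FedAdam, $0<p\le\frac12$ | $s$-FedAdam |
|---|---|---|---|
| $\sigma(u)$ | $1+u/\epsilon$ | $(1+u^2/\epsilon)^p$ | $\log_2(1+e^{\beta u})$ |
| $q$ | $2$ | $3$ | $2$ |

When $\Delta_t$ varies slowly, $w_t$ is close to $\phi(\Delta_t)$, where $\phi(u)=u/\sigma(|u|)$.

### 2.3 Outline of the Hard Instance.

We prescribe the server's trajectory and then find convex clients that produce it. Each main coordinate of $\Delta_t$ emits one oscillating pulse. Later pulses are slower, so they move the iterate farther. Because $\phi$ is nonlinear, a suitable waveform makes this outward motion compatible with a monotone vector field.

That field rotates, so it is not a gradient. The local steps supply the rotation by going once around a circle in auxiliary coordinates. Meanwhile they descend along another coordinate, which the two clients traverse in opposite directions.

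Suppose the pulses oscillate about $n$ times while the round number doubles. Smoothness then costs $n/\tau$ in the growth exponent, and the growing disagreement between the clients costs $1/n$. These costs balance at $n\asymp\sqrt\tau$.

Several ingredients are classical. We use convex interpolation (Taylor et al., 2017) and the drift caused by harmonic mixing in ratchets (Reimann, 2002). Our treatment of the antisymmetric part is related to the representation of monotone operators by Krauss (1985). The upper bound uses the dual potential of Maddison et al. (2021) and the self-contraction of gradient descent (Böhm and Daniilidis, 2022).

## 3 Theoretical Analysis

**Assumption 1.** Every $f_i$ is convex and $L$-smooth, and all are minimized at a point $x^*$. Moreover $\gamma\le1/L$ and $\tau=K\gamma L\ge1$. We write $R=\|x_0-x^*\|$ and $f^*=f(x^*)$.

**Assumption 2.** The function $\sigma$ is $C^\infty$ on $[0,\infty)$, and both $\sigma(u)$ and $u/\sigma(u)$ are nondecreasing. As $u\downarrow0$,
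$$\sigma(u)=1+\sigma_1u^{q-1}+o(u^{q-1})$$
for some $\sigma_1>0$ and some integer $q\ge2$.

All three calibrations satisfy Assumption 2. For comparison, we first record the guarantee for FedMomentum, which follows from a standard argument.

**Proposition 1.** *Under Assumption 1, if $\sigma\equiv1$ and $h\le(1-\beta_1)/(1+\beta_1)$, then for every $K$,*
$$\frac1T\sum_{t<T}\big(f(x_t)-f^*\big)\le\frac{3LR^2}{2hT}.$$

**Theorem 2 (lower bound).** *Let Assumption 2 hold and let $\kappa>1$. There are $C$ and $\tau_0$, depending only on $\sigma$ and $\kappa$, with the following property.*

*Fix $L$, $K$ and $\gamma\le1/L$ with $\tau\ge\tau_0$. Fix any $\eta>0$ and $\beta_1,\beta_2\in[0,1)$, and put $a=C/\sqrt\tau\le1/2$. There is a constant $B$, independent of $T$, such that for every $T\ge1$ there are two equally weighted clients satisfying Assumption 1 in dimension at most $BT^a$, and a point $x_0\ne x^*$, for which*
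$$2L\big(f(x_t)-f^*\big)\ \ge\ \|\nabla f(x_t)\|^2\ \ge\ \frac{L^2R^2}{B}\,(1+t)^{1-a}\qquad(0\le t\le T).$$
*All adaptive stepsizes in these rounds lie in $[\mu_{upper}/\kappa,\mu_{upper}]$.*

**Theorem 3 (upper bound).** *There are $h_0,c,C>0$, depending only on $\beta_1,\beta_2$, such that under Assumptions 1 and 2, with $h\le h_0$, every round satisfies*
$$f(x_t)-f^*\le C\sqrt\tau\,LR^2\,(1+ht)^{1-c/\sqrt\tau}.$$
*If $K=1$, the right side can be replaced by $CLR^2$. If the clients are identical and all adaptive stepsizes lie in $[\mu_{upper}/\kappa,\mu_{upper}]$, it can be replaced by $C\kappa\tau LR^2$.*

For fixed hyperparameters, let $\mathcal W(T)$ be the supremum of $(f(x_T)-f^*)/(LR^2)$ over all dimensions, starting points and clients satisfying Assumption 1.

**Corollary 4 ($\epsilon$-, $p$- and $s$-FedAdam).** *For each of the three calibrations, if $\tau\ge\tau_0$ and $h\le h_0$, then*
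$$1-\frac C{\sqrt\tau}\le\liminf_{T\to\infty}\frac{\log\mathcal W(T)}{\log T}\le\limsup_{T\to\infty}\frac{\log\mathcal W(T)}{\log T}\le1-\frac c{\sqrt\tau}.$$
*The constants $C$ and $\tau_0$ are absolute for $\epsilon$- and $s$-FedAdam. For $p$-FedAdam they depend only on $p$.*

*Proof.* Apply Theorem 2 with $\kappa=2$, together with Theorem 3. Replacing $\sigma(u)$ by $\sigma(u/b)$ and $f_i(x)$ by $b^2f_i(x/b)$ multiplies the trajectory by $b$. It preserves $L$ and the ratio defining $\mathcal W$, so $\epsilon$ and $\beta$ can be scaled out. ∎

Thus increasing $\epsilon$ or decreasing $\beta$ changes only the scale at which the climb occurs. The instance in Theorem 2 depends on $T$, so we do not claim divergence on a fixed instance. Its dimension grows slowly, however: in dimension $d$ the climb lasts at least $(d/B)^{\sqrt\tau/C}$ rounds. The constants are not optimized.

## 4 Conclusion

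On smooth convex clients with a shared minimizer, FedMomentum tolerates any number of local steps. Calibrated FedAdam has no comparable dimension-free guarantee, even when its stepsizes differ by at most one percent. For large $\tau$ and small server learning rates, its worst-case loss exponent is $1-\Theta(1/\sqrt\tau)$. We leave open the corresponding questions for FedAMSGrad and for sampled clients, as well as the size of the threshold $\tau_0$.

## Appendix: Theoretical Analysis Details

Multiplying the losses by $K\gamma$ and changing the local stepsize to $1/K$ leaves all iterates unchanged. We therefore assume
$$\gamma=1/K,\qquad L=\tau\le K,\qquad x^*=0,\qquad f_i(0)=0.$$
Assumption 2 gives $0\le\phi'\le1$.

### A.1 Prepared Lemmas

**Lemma 5.** *Let $\lambda=\max\{\frac12,\beta_1,\sqrt{\beta_2}\}$ and $\Delta_{-1}=0$. For any input sequence, in each coordinate,*
$$|w_t-\phi(\Delta_t)|\le\frac{2(1-\beta_2)^{-1/2}}{\sigma(|\Delta_t|)}\sum_{j=0}^t\lambda^j|\Delta_{t-j}-\Delta_{t-j-1}|.$$

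*Proof.* Let $\Sigma$ be the sum and put $u_t=\sqrt{v_t}$. We have
$$|m_t-\Delta_t|=\beta_1|m_{t-1}-\Delta_t|,\qquad\big|u_t-|\Delta_t|\big|\le\sqrt{\beta_2}\,\big|u_{t-1}-|\Delta_t|\big|,$$
the second by the triangle inequality in $\mathbb R^2$. By induction, both left sides are at most $\Sigma$.

If $\Delta_t=0$, the claim follows. Otherwise $r=\sigma(|\Delta_t|)/\sigma(u_t)$ lies between $1$ and $|\Delta_t|/u_t$, and the latter is at most $(1-\beta_2)^{-1/2}$. Now use
$$\sigma(|\Delta_t|)\,\big(w_t-\phi(\Delta_t)\big)=r(m_t-\Delta_t)+(r-1)\Delta_t.\qquad∎$$

**Lemma 6.** *Run client $i$ from $x$, with iterates $z_k$, gradients $g_k$ and displacement $\Delta^{(i)}=\operatorname{avg}_kg_k$. Put $M^{(i)}=\operatorname{avg}_kf_i(z_k)$. Use primes for a run from $x'$, and put $\mathcal G^2=\operatorname{avg}_k\|g_k'-g_k\|^2$. Then:*

*(a) $\langle\Delta^{(i)\prime}-\Delta^{(i)},x'-x\rangle\ge\frac12\|\Delta^{(i)\prime}-\Delta^{(i)}\|^2+\mathcal G^2/(2\tau)$.*

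*(b) $M^{(i)\prime}-M^{(i)}\le\langle\Delta^{(i)\prime},x'-x\rangle+\|\Delta^{(i)\prime}\|\,\mathcal G$. The last term can be omitted if $K=1$.*

*(c) $2M^{(i)}+\|\Delta^{(i)}\|^2\le2\langle\Delta^{(i)},x\rangle$ and $f_i(x)\le3\tau M^{(i)}$.*

*Proof.* (a) Cocoercivity of $\nabla f_i$ and $\tau\le K$ give
$$\|z'_{k+1}-z_{k+1}\|^2\le\|z'_k-z_k\|^2-\frac{\|g'_k-g_k\|^2}{K\tau}.$$
Sum over $k$ and expand $\|z_K'-z_K\|^2$.

(b) By convexity and an exchange of sums,
$$M^{(i)\prime}-M^{(i)}\le\operatorname{avg}_k\langle g_k',z_k'-z_k\rangle=\langle\Delta^{(i)\prime},x'-x\rangle-\operatorname{avg}_k\langle g_k'-g_k,z'_{k+1}-z'_K\rangle.$$
The last average vanishes if $K=1$. In general, for every $y$,
$$\|z'_{k+1}-y\|^2\le\|z'_k-y\|^2-\tfrac2K\big(f_i(z'_{k+1})-f_i(y)\big).$$
The local losses decrease, so taking $y=z_K'$ gives $\|z'_{k+1}-z'_K\|\le\|\Delta^{(i)\prime}\|$. Apply Cauchy–Schwarz.

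(c) Since $f_i(z_k)\le\langle g_k,z_k\rangle-\|g_k\|^2/(2\tau)$, we have $\|z_{k+1}\|^2\le\|z_k\|^2-\frac2Kf_i(z_k)$. Summing gives the first claim. For the second, sum
$$f_i(z_k)-f_i(z_{k+1})\le\|g_k\|^2/K\le2\tau f_i(z_k)/K$$
and use $f_i(z_K)\le M^{(i)}$. ∎

Write $M_t=\sum_ip_iM^{(i)}_t$ and $D_t^2=\sum_ip_i\|\Delta_t^{(i)}\|^2$. Part (c) gives
$$M_0\le R^2/2,\qquad D_0\le2R,\qquad f(x_t)\le3\tau M_t.$$

**Proof of Proposition 1.** Put $b=\beta_1/(1-\beta_1)$ and $\bar x_t=x_t-hbm_{t-1}$, so that $\bar x_{t+1}=\bar x_t-h\Delta_t$. Also $\|m_t\|^2\le\beta_1\|m_{t-1}\|^2+(1-\beta_1)\|\Delta_t\|^2$. Therefore one round changes
$$\|\bar x_t\|^2+\frac{h^2b}{1-\beta_1}\|m_{t-1}\|^2$$
by at most $-2h\langle\Delta_t,x_t\rangle+h^2(1+2b)\|\Delta_t\|^2$. Since $h(1+2b)\le1$, Lemma 6(c) bounds this by $-2hM_t$. Sum over $t$. ∎

### A.2 Proof of Theorem 3

Constants in this subsection depend only on $\beta_1,\beta_2$.

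**A decreasing potential.** Define
$$\Phi(\Delta)=\sum_j\int_0^{\Delta_j}\phi,\qquad\Pi_t=\langle\Delta_{t+1}-\Delta_t,x_{t+1}-x_t\rangle,\qquad e_t=\sum_{j=0}^t\lambda^j\|\Delta_{t-j}-\Delta_{t-j-1}\|^2.$$
Lemma 6(a) gives $\|\Delta_{t+1}-\Delta_t\|^2\le2\Pi_t$, so $e_{t+1}\le\lambda e_t+2\Pi_t$. Lemma 5 gives $\|w_t-\phi(\Delta_t)\|^2\le Ce_t$. Since $\Phi$ is $1$-smooth,
$$\Phi(\Delta_{t+1})-\Phi(\Delta_t)\le-\Pi_t/h+2\Pi_t+C_1e_t.$$
Put $C_2=(C_1+1)/(1-\lambda)$, $h_0=1/(4+4C_2)$ and $\mathcal E_t=\Phi(\Delta_t)+C_2e_t$. For $h\le h_0$,
$$\mathcal E_{t+1}-\mathcal E_t\le-\frac{\Pi_t}{2h}-e_t,\qquad\mathcal E_0\le CR^2.\tag{2}$$

**The change in the loss.** Both $\|\phi(\Delta)\|^2$ and $\Phi(\Delta)$ are at most $\langle\Delta,\phi(\Delta)\rangle$. Hence Lemma 5 gives
$$\langle\Delta_t,w_t\rangle\ge\langle\Delta_t,\phi(\Delta_t)\rangle-C\|\phi(\Delta_t)\|\sqrt{e_t}\ge\tfrac12\mathcal E_t-Ce_t.$$
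Averaging Lemma 6(a,b) over clients yields
$$M_{t+1}-M_t\le-\tfrac h2\mathcal E_t+Che_t+\Pi_t+D_{t+1}\sqrt{2\tau\Pi_t},\qquad D_{t+1}\le D_t+\sqrt{2\Pi_t}.\tag{3}$$
By (2), $\sum_t(e_t+\Pi_t/h)\le CR^2$.

If $K=1$, the term containing $D_{t+1}$ in the first inequality is absent, so $M_t\le CR^2$.

Suppose instead that the clients are identical and $\sigma(\sqrt{v_t})\le\kappa$. Then $\sigma(|\Delta_t|)\le C\kappa$, so $D_t^2=\|\Delta_t\|^2\le C\kappa\mathcal E_t$. That term is now at most $\frac h2\mathcal E_t+C\kappa\tau\Pi_t/h$, which gives $M_t\le C\kappa\tau R^2$. This proves the last two claims.

**The general case.** Put $I_t=2R+\sum_{j<t}\sqrt{2\Pi_j}\ge D_t$. Summing (3) gives
$$M_t+\frac h2\sum_{j<t}\mathcal E_j\le C\sqrt\tau\,I_t^2.\tag{4}$$
Interpolate $I$ and $\mathcal E$ linearly in $s=1+ht$. By (2) and (4), for some $S=C\sqrt\tau\ge1$,
$$\dot I^2\le-4\dot{\mathcal E},\qquad\int_1^s\mathcal E\le S\,I(s)^2.$$
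Let $b=1/(64S)$ and $J(s)=\int_1^sr^b\dot I(r)^2dr$. Young's inequality gives
$$\frac d{ds}\big(s^{b-1}I^2\big)\le-\frac{1-b}2s^{b-2}I^2+4s^b\dot I^2.$$
Integrating, we obtain
$$s^{b-1}I(s)^2+\frac{1-b}2\int_1^sr^{b-2}I^2dr\le4R^2+4J(s).\tag{5}$$
Integration by parts and (5) give $\int_1^sr^{b-1}\mathcal E\,dr\le8S(R^2+J)$. A second integration by parts gives
$$J\le4\mathcal E_0+4b\int_1^sr^{b-1}\mathcal E\,dr\le4\mathcal E_0+\tfrac12(R^2+J).$$
Thus $J\le CR^2$, and (5) yields $I(s)^2\le CR^2s^{1-b}$. Combine this with (4) and $f(x_t)\le3\tau M_t$. ∎

### A.3 The Pulse

In A.3 and A.4, constants depend only on $\sigma$ and $\kappa$ unless indicated otherwise.

Choose $u_0>0$ so small that $\sigma(u_0)\le\kappa$ and $\phi'>0$ on $[-u_0,u_0]$. Let $\psi$ be the inverse of $\phi$ on this interval. It is odd and smooth on each side of zero, and its derivative is Lipschitz and at least $1$. Moreover,
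$$\psi(v)=v+\sigma_1|v|^{q-1}v+o(|v|^q).$$
A bar denotes the mean over one period. Superscripts $e$ and $o$ denote the even and odd parts of a function.

**Lemma 7.** *There is a trigonometric polynomial $W$ of degree three and mean zero such that, for all small $\alpha>0$, we have $\overline{\psi(\alpha W')}\ne0$, and the function $Q_\alpha(\xi)=-\overline{\psi(\alpha W')\,W(\cdot+\xi)}$ satisfies*
$$Q_\alpha(0)-Q_\alpha^e(\xi)=(1-\cos\xi)^2\,\Theta_\alpha(\xi)$$
*for a strictly positive trigonometric polynomial $\Theta_\alpha$.*

*Proof.* Take $W=W_1+W_2+W_3$, where
$$W_1=\sin\theta,\qquad W_2=\tfrac\varepsilon2\sin2\theta,\qquad W_3=\tfrac\varepsilon3\cos3\theta.$$
Then $Q^e_\alpha(\xi)=\sum_jb_j\cos j\xi$ with $b_j=-\overline{\psi(\alpha W')W_j}$. Since $\psi(\alpha W')W''$ is the derivative of a periodic function, $b_1+4b_2+9b_3=0$. Eliminating $b_1$ gives the identity, with
$$\Theta_\alpha(\xi)=-2b_2-4b_3(2+\cos\xi).$$

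The linear part of $\psi$ contributes nothing to $b_j$ or to $\overline{\psi(\alpha W')}$. For $\psi_0(v)=|v|^{q-1}v$, as $\varepsilon\downarrow0$,
$$\overline{\psi_0(W')W_2}=o(\varepsilon),\qquad\overline{\psi_0(W')W_3}=\frac\varepsilon3\,\frac{q-1}{q+3}\,\overline{|\cos|^{q+1}}+o(\varepsilon),$$
$$\overline{\psi_0(W')}=\varepsilon q\,\frac{q-1}{q+1}\,\overline{|\cos|^{q-1}}+o(\varepsilon).$$
Fix a small $\varepsilon$. For all small $\alpha$ we then have $|b_2|<-b_3$ and $\overline{\psi(\alpha W')}>0$. ∎

Fix a smooth function $\chi\ge0$ that is positive exactly on $(0,\frac14)$. Take it so small that Lemma 7 applies to its positive values and $\sup\chi\cdot\sup|W'|\le\phi(u_0)/2$. For parameters $A\ge1$ and $n$, define
$$Y(u)=\chi(u)W(ne^u),\qquad Z(u)=-\overline{\psi(\chi(u)W')},$$
$$X=\frac{Y+AZ}{n},\qquad V=e^{-u}X',\qquad G=-\psi(V).$$
The function $Z$ is smooth because $\chi\ge0$, and it is not identically zero. For fixed $A$,
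$$V(u)=\chi(u)W'(ne^u)+O(1/n).$$
Thus for large $n$ we have $|G|\le u_0$, and $G$ and $Y$ are $Cn$-Lipschitz with $C$ independent of $A$.

Put $a=A'/n$ and $\nu=(1-a)/2$, where $A'$ is chosen below. For compactly supported profiles, write
$$\widetilde F(u)=e^{-\nu u}F(u),\qquad[F_1,F_2](\delta)=\int\widetilde F_1(u)\widetilde F_2(u+\delta)\,du.$$
Define $\Gamma=[G,Y]$ and
$$\mathcal D[E](\delta)=E(0)\cosh\nu\delta+E'(0)\frac{\sinh\nu\delta}\nu-E(\delta),$$
$$H=\cosh\nu\delta-1,\qquad\mu=\min\{1,n^2\delta^2\}.$$

**Lemma 8.** *There is $c>0$ such that for every $A\ge1$ there is $A'>0$ for which, for all large $n$ and all $\delta\in\mathbb R$,*
$$\mathcal D\big[[G,Z]\big](\delta)\ge cH,\qquad\mathcal D[\Gamma^e](\delta)\ge c\mu^2+\mu/n^2.$$

*Proof.* All limits are as $n\to\infty$ with $A,A'$ fixed. In particular $\nu\to\frac12$.

*First inequality.* Periodic averaging shows that $G$ converges weakly to $Z$. Since $Z$ is smooth, $[G-Z,Z]\to0$ in $C^2$. For any $E$, the function $D=\mathcal D[E]$ solves
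$$D''-\nu^2D=\nu^2E-E'',\qquad D(0)=D'(0)=0.$$
Hence $|\mathcal D[E]|\le C\|E\|_{C^2}H$. The autocorrelation $[Z,Z]$ is even and maximal at zero, so $\mathcal D[[Z,Z]]\ge\|\widetilde Z\|^2H$. This proves the first inequality.

*Second inequality: curvature at zero.* Substituting $X'=e^uV$ and integrating by parts gives
$$\mathcal D\big[[G,X]\big]''(0)=\int e^{au}\psi(V)(aV+V')\,du=a\int e^{au}\Big(\int_0^Vv\psi'(v)\,dv\Big)du\ge\frac a2\int V^2\ge ca.$$
Since $n[G,X]=\Gamma+A[G,Z]$, it follows that $\mathcal D[\Gamma^e]''(0)\ge cA'-CA$. Choose $A'$ so that this is at least $2$.

*Lags of order $1/n$.* Let $F_n(\xi)=\mathcal D[\Gamma^e](\xi/n)$. Periodic averaging and Lemma 7 give the pointwise limit
$$F(\xi)=\int_0^{1/4}e^{-u}\chi(u)\,\big(1-\cos(\xi e^u)\big)^2\,\Theta_{\chi(u)}(\xi e^u)\,du.$$
Derivatives of $\Gamma$ can all be placed on the smooth factor $Y$. So every derivative of $F_n$ is locally bounded uniformly in $n$, and $F_n\to F$ in $C^4$ on compact sets.

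We have $F^{(4)}(0)>0$ and $F(\xi)>0$ for $\xi\ne0$. By the Riemann–Lebesgue lemma, as $|\xi|\to\infty$,
$$F(\xi)\to F_\infty:=\int e^{-u}\chi(u)Q_{\chi(u)}(0)\,du>0.$$
Positivity follows by averaging the identity of Lemma 7 over $\xi$. Also $\Gamma(0)\to F_\infty$.

The function $F_n$ is even, with $F_n(0)=0$ and $F_n''(0)\ge2/n^2$. Taylor's theorem therefore gives $F_n(\xi)\ge\xi^2/n^2+c\xi^4$ on a fixed interval $|\xi|\le\xi_0\le1$.

*Larger lags.* Since $\inf_{|\xi|\ge\xi_0}F>0$, it remains to treat sequences of lags with $n|\delta|\to\infty$. We show that $\Gamma(\delta)\to0$ along them, which implies $\liminf\mathcal D[\Gamma^e](\delta)\ge F_\infty$.

For $|\delta|>\frac14$, $\Gamma(\delta)=0$. Otherwise, approximate $\psi(\chi(u)W'(\theta))$ uniformly by a trigonometric polynomial in $\theta$ with smooth coefficients. Up to an arbitrarily small error, $\Gamma(\delta)$ becomes a finite sum of integrals with amplitudes bounded in $C^1$ and phases
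$$n(j+j'e^\delta)e^u,\qquad j,j'\in\mathbb Z,\quad1\le|j'|\le3.$$
Because $3(e^{1/4}-1)<1$, we have $|j+j'e^\delta|\ge c|\delta|$. Integration by parts shows that each integral tends to zero. ∎

### A.4 A Self-Similar Model of the Local Steps

For two triples $(z,g,F)$ and $(z',g',F')$, each consisting of a position, a gradient and a value, put
$$\mathcal B=F'-F-\langle g,z'-z\rangle.$$
We use the interpolation theorem of Taylor et al. (2017). A finite family of triples comes from a convex $\tau$-smooth function if and only if every ordered pair satisfies
$$\mathcal B\ge\|g'-g\|^2/(2\tau).\tag{6}$$

We first build infinite-dimensional data indexed by a time $s>0$ and a local step $0\le k<K$. For a profile $E$, let $E_s$ denote the $L^2$ function $r\mapsto\widetilde E(\log s-r)$. Put
$$\omega=e^{2\pi\mathrm i/K},\qquad\zeta=K\sin(2\pi/K),\qquad\Omega=\frac{G+\mathrm iY}{\sqrt{2\zeta}},\qquad\Xi=\tfrac12\big([G,G]+[Y,Y]\big).$$
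For a constant $P$ chosen below, define
$$o_k=P\big(1-(1-1/K)^k\big),\qquad\varrho_k=-Po_k-4\pi\,\Xi(0)\,k/K+\text{const},$$
where the constant makes $\sum_k\varrho_k=0$. The model has four orthogonal blocks. Here $U\ge1$ is arbitrary, and complex spaces carry their real inner product.

| Block | Position | Gradient |
|---|---|---|
| wave | $s^\nu nX_s$ | $s^\nu G_s$ |
| rotor | $s^\nu\omega^k\Omega_s$ | $K(1-\omega)\,s^\nu\omega^k\Omega_s$ |
| clock | $s^\nu o_k$ | $s^\nu(o_k-P)$ |
| offset | $s^\nu U$ | $s^\nu\varrho_k/U$ |

The rotor and clock blocks obey $z_{k+1}=z_k-g_k/K$ exactly. Let $\hat g$ be the part of the gradient in these two blocks.

For points $(s,k)$ and $(s',l)$, put $\delta=\log(s'/s)$ and $y=(l-k)/K$. The pairing of the first gradient with the second position has the form $(ss')^\nu E_{kl}(\delta)$. Assign the values
$$F_k(s)=\tfrac12s^{2\nu}\big(E_{kk}(0)+E'_{kk}(0)/\nu\big),$$
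and assign the zero triple to $s=0$.

**Lemma 9.** *For $K\ge\tau\ge\tau_0$, the parameters can be chosen so that $a=C/\sqrt\tau\le\frac12$ and, for all $s,s'\ge0$ and all $k,l$,*
$$\mathcal B-\frac{\|\hat g'-\hat g\|^2}{2\tau}\ge\frac12(s'^\nu-s^\nu)^2+(ss')^\nu y^2.\tag{7}$$

*Proof.* By continuity, assume $s,s'>0$. The normalized quantity
$$\frac{\mathcal B}{(ss')^\nu}=\frac{e^{\nu\delta}}2\Big(E_{ll}(0)+\frac{E_{ll}'(0)}\nu\Big)+\frac{e^{-\nu\delta}}2\Big(E_{kk}(0)-\frac{E_{kk}'(0)}\nu\Big)-E_{kl}(\delta)$$
is linear in the kernel $E$. We evaluate its parts separately.

*Wave and rotor.* The wave kernel is $\Gamma+A[G,Z]$. In the rotor, write $K(1-\omega)=\zeta'-\mathrm i\zeta$ with $\zeta'\ge0$. The $\zeta'$ part comes from a convex quadratic and contributes a nonnegative amount. The other part has kernel
$$-\cos(2\pi y)\,\Gamma^o(\delta)-\sin(2\pi y)\,\Xi(\delta).$$
For $k=l$ it cancels the odd part of $\Gamma$. Together the two blocks contribute at least
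$$A\,\mathcal D\big[[G,Z]\big]+\mathcal D[\Gamma^e]-(1-\cos2\pi y)\,\Gamma^o(\delta)+\sin(2\pi y)\,\Xi(\delta).$$

*Clock and offset.* Their kernel is $(o_k-P)o_l+\varrho_k$. At $\delta=0$ they contribute exactly
$$\tfrac12(o_l-o_k)^2-2\pi y\,\Xi(0).$$
The diagonal entries of this kernel are bounded by a constant $C_P$ depending on $P$, and differ by at most $C_P|y|$. Since $|\sinh\nu\delta|\le H+\sqrt{2H}$, a nonzero $\delta$ changes the contribution by at most $C_P(H+|y|\sqrt H)$. Also $|o_l-o_k|\ge P|y|/e$.

*Summation.* The functions $\Gamma$ and $\Xi$ are bounded. The Lipschitz bounds on $G$ and $Y$ give $0\le\Xi(0)-\Xi(\delta)\le C\mu$. Hence
$$|\sin(2\pi y)\,\Xi(\delta)-2\pi y\,\Xi(0)|\le C(y^2+|y|\mu).$$
By Lemma 8,
$$\frac{\mathcal B}{(ss')^\nu}\ge cAH+c\mu^2+\frac\mu{n^2}+\frac{P^2}{2e^2}y^2-C(y^2+|y|\mu)-C_P(H+|y|\sqrt H).$$
None of these constants depends on $A$, once $n$ is large. Choose first $P$ and then $A$ sufficiently large. Young's inequality makes the right side at least $\mu/n^2+2y^2+2H$.

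Finally, $(ss')^\nu H=\frac12(s'^\nu-s^\nu)^2$, and the Lipschitz bounds give
$$\|\hat g'-\hat g\|^2\le C_P(ss')^\nu(\mu+y^2+H).$$
Take $n=\sqrt{\tau/C_P}$, which is large when $\tau_0$ is. Then (7) holds, and $a=A'/n=C/\sqrt\tau$. ∎

### A.5 Proof of Theorem 2

We convert the model into an exact finite-dimensional run. Constants may now depend on $\sigma$, $\kappa$ and all hyperparameters.

Choose $\vartheta\in[\lambda,1)$ with $3(1-\vartheta)\le h(1-\beta_1)/\kappa$. We will choose $U$, then $s_0$, then $\Lambda_0$ sufficiently large, all independently of $T$. Put
$$s_t=s_0+ht,\qquad\Lambda=\lceil\Lambda_0s_T^a\rceil,\qquad\ell_t=s_t^\nu-\vartheta^t.$$
For an array of vectors $b_{t,k}$, define
$$\|b\|_*=\Lambda^{-1/2}\max_{k,\;t<T}\max\left\{\frac{\|b_{0,k}\|}{s_0^\nu},\ \frac{\|b_{t+1,k}-b_{t,k}\|}{\ell_{t+1}-\ell_t}\right\}.$$
In particular, $\|b_{t,k}\|\le2\sqrt\Lambda\,s_t^\nu\|b\|_*$.

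**Step 1: finitely many coordinates.** Define $r_j$ by $\Lambda ne^{-ar_j}=aj$, and keep the positive integers $j$ with $0\le r_j\le1+\log s_T$. There are $O(\Lambda)$ of them. With $u_j=\log s-r_j$, introduce for each such $j$:

- a wave coordinate with position $e^{r_j}X(u_j)$ and gradient $G(u_j)$;
- a complex rotor coordinate with position $n^{-1/2}e^{r_j/2}\omega^k\Omega(u_j)$ and gradient $K(1-\omega)$ times this position.

A complex coordinate stands for two real ones. Add $\Lambda$ copies each of the clock and the offset. Call the result the *sampled model*.

The cell $I_j=(r_{j+1},r_j]$ has length
$$|I_j|=\frac{e^{ar_j}}{\Lambda n}\big(1+O(1/\Lambda_0)\big)=O(1/\Lambda_0).$$
Embed coordinate $j$ isometrically in $L^2$ as $|I_j|^{-1/2}\mathbf 1_{I_j}$. In the wave block, also multiply positions by $\sqrt n\,e^{-r_j/2}$ and gradients by its inverse, which preserves their pairings.

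The resulting step functions approximate $\sqrt\Lambda$ times the model of A.4. All profiles are $C^1$ and compactly supported, so the errors at the times $s_t$ tend to zero in $\|\cdot\|_*$ as $\Lambda_0\to\infty$, uniformly in $T$.

**Step 2: the server trajectory.** Let $z(s)$ be the sampled position at $k=0$. Its clock part is zero. Define $\Delta(s)=-\psi(\dot z(s))$.

In the wave block, $\dot z_j=V(u_j)$, so $\Delta(s)$ is exactly the sampled wave gradient. Every rotor and offset velocity is $O(s^{-1/2})$. For large $s_0$, therefore, all coordinates of $\Delta(s)$ are defined and at most $u_0$ in absolute value.

Only $O(\Lambda s^{-a})$ wave and rotor coordinates are active at time $s$. With constants that may depend on $U$, it follows that
$$\|\Delta(s)\|+s\|\dot\Delta(s)\|\le C\sqrt\Lambda\,s^{-a/2}\quad\text{for almost every }s\in[s_0,s_T].\tag{8}$$
Feed $\Delta_t=\Delta(s_t)$ to the server recursion from $x_0=z(s_0)$, and call its output $x_t$. Put $\mathsf e_t=x_t-z(s_t)$. Since $\dot z=-\phi(\Delta)$, Lemma 5 and (8) give
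$$\|\mathsf e_{t+1}-\mathsf e_t\|\le C\sqrt\Lambda\big(s_t^{-1-a/2}+s_0^{-a/2}\lambda^t\big).$$
Here we used $s_t/s_{t-j}\le1+hj$ to sum the geometric filter. Since $\vartheta\ge\lambda$,
$$\|\mathsf e\|_*\le Cs_0^{-a/2},\qquad\|\Delta\|_*\le Cs_0^{-1/2}.\tag{9}$$

To absorb the initial transient, append $\Lambda$ *starter* coordinates. They begin at zero and are each fed the input $u_0\vartheta^t$.

**Step 3: the local trajectories.** Define $g_{t,k}$ to be the sampled gradient at $(s_t,k)$, with $\Delta_t$ added in the rotor and offset blocks. In the starter block, set it equal to $u_0\vartheta^t$. Define
$$z_{t,0}=x_t,\qquad z_{t,k+1}=z_{t,k}-g_{t,k}/K.$$
Because $\sum_k\omega^k=\sum_k\varrho_k=0$, the displacement $\operatorname{avg}_kg_{t,k}$ equals the prescribed server input in every block except the clock.

Set the starter aside for now, and compare these data with the sampled model.

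- The clock data are unchanged.
- The other positions differ by $\mathsf e_t-(k/K)\Delta_t$. The offset has a further position error with $\|\cdot\|_*=O(1/U)$.
- The gradients differ by $\Delta_t$, and only in the rotor and offset blocks.

The sampled gradients have bounded $\|\cdot\|_*$, uniformly in $U$. The sampled rotor and offset positions have $\|\cdot\|_*=O(U)$.

By Step 1 and (9), the pairing $\langle g_{t,k},z_{t',l}\rangle$ therefore equals $\Lambda$ times the model pairing plus a fixed number of terms $\langle b_{t,k},b'_{t',l}\rangle$. Our order of choices makes every product $\|b\|_*\|b'\|_*$ as small as we wish.

Similarly, $g$ differs from $\sqrt\Lambda\,\hat g$ by an array with arbitrarily small $\|\cdot\|_*$. Indeed, the actual wave gradient is a part of $\Delta$, and the sampled offset gradient has $\|\cdot\|_*=O(1/U)$.

**Step 4: interpolation.** Start from the values $\Lambda F_k(s_t)$. For each error pair $(b,b')$, add the trapezoid sum
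$$\frac12\sum_{j<t}\langle b_{j,k}+b_{j+1,k},\,b'_{j+1,k}-b'_{j,k}\rangle.\tag{10}$$
When $k=l$, the resulting change in $\mathcal B$ is, up to sign, a sum of terms
$$\Big\langle\tfrac12(b_{j,k}+b_{j+1,k})-b_{t,k},\;b'_{j+1,k}-b'_{j,k}\Big\rangle$$
over $j$ between $t$ and $t'$. Its absolute value is at most $\Lambda\|b\|_*\|b'\|_*(\ell_{t'}-\ell_t)^2$.

For arbitrary $k,l$, the change is at most $16\Lambda\|b\|_*\|b'\|_*\max(s_t,s_{t'})^{2\nu}$. This also holds when one triple is the zero triple, whose time we take to be $0$. The change in $\|g'-g\|^2$ obeys bounds of the same two forms, with an arbitrarily small coefficient.

Now assign values to the starter by (10) as well, using its gradients and positions. In each starter coordinate,
$$w_t\ge(1-\beta_1)u_0\vartheta^t/\kappa.$$
By the choice of $\vartheta$, for every fixed $k$ its position decreases in each round by at least twice the decrease of its gradient. For $k=l$, the trapezoid formula gives $\mathcal B\ge\|g'-g\|^2$ in this block. So the starter contributes at least
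$$\tfrac12\Lambda u_0^2(\vartheta^t-\vartheta^{t'})^2$$
to the slack in (6). Its inputs and momenta decay geometrically, so its contribution to any pair is $O(\Lambda)$ in absolute value.

We can now verify (6).

- If $k=l$, then (7) and the starter give slack at least $c\Lambda(\ell_{t'}-\ell_t)^2$, which dominates the errors.
- If $k\ne l$, or one triple is zero, then (7) gives slack at least $\Lambda\max(s_t,s_{t'})^{2\nu}/(2K^2)$. This dominates the errors, and it dominates the starter's contribution once $s_0$ is large.

Consequently there is a convex $\tau$-smooth function $f_1$ with
$$f_1(0)=0,\qquad\nabla f_1(0)=0,\qquad\nabla f_1(z_{t,k})=g_{t,k}\quad(0\le t\le T,\ 0\le k<K).$$

**Step 5: the two clients.** Obtain $f_2$ from $f_1$ by reversing the sign of the clock coordinates. Both functions are minimized at zero.

Each $x_t$ has zero clock part, so the two local trajectories from $x_t$ are mirror images. Their clock displacements cancel, and their other displacements equal the prescribed input. By induction, $(x_t)$ is exactly the FedAdam trajectory for these clients.

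Every input coordinate is at most $u_0$ in absolute value. Hence $1\le\sigma(\sqrt{v_t})\le\kappa$, which is the claim about the stepsizes.

The two clients have the same rotor gradient at $x_t$. Since $|K(1-\omega)|$ and $\|\widetilde\Omega\|$ are bounded below, Step 3 gives
$$\|\nabla f(x_t)\|^2\ge c\Lambda s_t^{2\nu}\ge c\Lambda(1+t)^{1-a}.$$
Thus $x_0\ne0$. As $U$, $s_0$ and $\Lambda_0$ do not depend on $T$, we have $R^2\le C\Lambda$, and the dimension is $O(\Lambda)=O(T^a)$. The remaining inequality, $\|\nabla f\|^2\le2L(f-f^*)$, follows from smoothness. ∎
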